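# Wasserstein-Based Generalisation Bounds with Cross-Fitted Priors at the Full-Sample Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds built on the Wasserstein distance cover deterministic predictors and heavy-tailed losses, and they can be minimised directly. The bound of Viallard, Haddouche, Şimşekli and Guedj uses $K$ priors, each learnt without one fold of a sample of size $m$. Its Wasserstein term is multiplied by $2L$, twice the Lipschitz constant of the loss, however large $m$ is. Decaying coefficients are known, but with such priors they must be used one fold at a time, which gives at best $L\sqrt{dK/m}$ for general Lipschitz losses in dimension $d$. We prove that the coefficient is $L\sqrt{(d+K)/m}$, up to logarithms, when the priors are cross-fitted on random folds and either the priors or the posterior are deterministic. More generally, in a Hilbert space, the complexity of the learning problem is paid at sample size $m$ rather than $m/K$, with no stability assumption. We also *(i)* remove a factor $\ln K$ from the confidence term, *(ii)* treat metric spaces of negative type, and *(iii)* prove lower bounds that match up to logarithms when $K\le d$.

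## 1 Introduction

A generalisation bound limits how much worse a predictor can perform on new data than on its training sample. Consider a predictor space $\mathcal H$, a loss $\ell:\mathcal H\times\mathcal Z\to\mathbb R$, and an *i.i.d.* sample $\mathcal S=(z_1,\dots,z_m)$ with common law $\mu$. PAC-Bayes theory compares the population risk $R_\mu$ with the empirical risk $\hat R_{\mathcal S}$ on average over a posterior $\rho$, and charges for the discrepancy between $\rho$ and a prior. Measuring this discrepancy by the Wasserstein distance $W$ keeps the bound finite for deterministic predictors.

Viallard et al. [VHSG23, Theorem 2] split the sample into $K$ folds of sizes $n_1,\dots,n_K$ and learn a prior $\pi_i$ without fold $i$. They take a non-negative $L$-Lipschitz loss whose second moment under each prior is at most 1. They prove that, with probability at least $1-\delta$, every $\rho$ satisfies

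$$
\mathbb E_{h\sim\rho}\big[R_\mu(h)-\hat R_{\mathcal S}(h)\big]\le 2L\,\overline W(\rho)+\sum_{i=1}^K\frac{\sqrt{2n_i\ln(K/\delta)}}{m},
\qquad \overline W(\rho):=\sum_{i=1}^K\frac{n_i}{m}W(\rho,\pi_i).
\tag{1}
$$

Their Theorem 1 is a version for signed losses, with the same Wasserstein term.

The coefficient $2L$ does not decrease with $m$. Decreasing coefficients have been obtained for finite classes [AEMM22; VHSG23, Appendix A], for subsets of $\mathbb R^d$ [HG23], through Rademacher complexities [VHSG24], and for general transport costs [BOF26]. Apart from a privacy argument specific to Gibbs priors in [HG23], these results need a prior that is independent of the data on which the bound is evaluated. With the priors of (1), they apply fold by fold, at sample size $m/K$. This loss is intrinsic: knowing only that $\pi_i$ ignores fold $i$, one cannot beat the coefficient $L\sqrt{dK/m}$ (Theorem 5(iii)).

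**Contributions.** We show that the loss disappears when the folds are random and each prior ignores how its own training points are split.

*(i)* In a Hilbert space, we replace $2LW$ by the modulus of continuity of the generalisation gap on the **whole** sample, plus a dimension-free term (Theorem 1). Any bound on this modulus therefore transfers to data-dependent priors at sample size $m$.

*(ii)* We replace $\ln(K/\delta)$ by $\ln(1/\delta)$ in both batch theorems of [VHSG23], under their assumptions alone (Proposition 2). In $\mathbb R^d$, the two results give a bound that is never larger than (1) and has coefficient $\tilde O(L\sqrt{(d+K)/m})$ (Corollary 3). Theorem 4 extends the rate to metrics of negative type.

*(iii)* We prove that both leading terms are needed. We also prove that the result fails if the priors see the whole split, or if the Euclidean norm is replaced by the supremum norm (Theorem 5).

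**Outline.** Section 2 sets up the problem. Section 3 states and discusses the results, and Appendix A proves them.

## 2 Our framework

**Framework.** The space $(\mathcal H,\mathrm{dist})$ is Polish. The loss is measurable, integrable in $z$, and $L$-Lipschitz in $h$ for every $z$. Distributions on $\mathcal H$ have a finite first moment. The letter $C$ denotes a universal constant, which may change from line to line.

**Definitions.** For $T\subseteq[m]=\{1,\dots,m\}$, put

$$
\Delta_T(h)=R_\mu(h)-\frac1{|T|}\sum_{j\in T}\ell(h,z_j),\qquad \Delta_T(\rho)=\mathbb E_{h\sim\rho}\Delta_T(h),\qquad \Delta=\Delta_{[m]}.
$$

The *full-sample modulus* is

$$
\omega(w)=\mathbb E\,\omega_{\mathcal S}(w),\qquad \omega_{\mathcal S}(w)=\sup_{\mathrm{dist}(h,h')\le w}\big[\Delta(h)-\Delta(h')\big].
$$

It does not depend on the folds or the priors, and it is at most $2Lw$.

**Cross-fitted priors.** Let $I_1,\dots,I_K$ be the index sets of the folds. We call the priors *cross-fitted* if the following two conditions hold.

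- The partition $(I_1,\dots,I_K)$ is independent of $\mathcal S$ and uniform among partitions with prescribed sizes $n_i\le m/3$.
- Each $\pi_i$ is a measurable function of $I_i$ and $(z_j)_{j\notin I_i}$.

Probabilities are then over the sample and the split. The priors may also use an independent seed, shared or not, on which we condition.

This is more than [VHSG23] assume, since $\pi_i$ may not use the boundaries between the other folds. Their procedure for learning priors (Algorithm 1) satisfies it once the folds are drawn at random. By exchangeability, our results also hold for a fixed split if each prior is a symmetric function of its training points, as Gibbs priors are.

**Wasserstein distance.** The distance $W(\rho,\pi)$ is the infimum of $\mathbb E\,\mathrm{dist}(h,h')$ over couplings of $\rho$ and $\pi$. We split the gap into a *transport term* and a *statistical term*:

$$
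\Delta(\rho)=\underbrace{\sum_{i=1}^K\frac{n_i}{m}\big[\Delta_{I_i}(\rho)-\Delta_{I_i}(\pi_i)\big]}_{\mathrm{Tr}(\rho)}+\underbrace{\sum_{i=1}^K\frac{n_i}{m}\Delta_{I_i}(\pi_i)}_{\mathrm{St}}.
\tag{2}
$$

Each $\Delta_T$ is $2L$-Lipschitz, so $\mathrm{Tr}(\rho)\le 2L\overline W(\rho)$ always holds. This is the estimate used in (1).

## 3 Wasserstein-based bounds at the full-sample rate

### 3.1 PAC-Bayes with cross-fitted priors

Fix $\delta\in(0,1)$ and any reference length $D>0$, and write

$$
\Lambda(w)=\ln\frac{K\,(2+|\ln(w/D)|)}{\delta}.
$$

In a Hilbert space, let $g_i$ be the mean of $\pi_i$ and let $s_i=\mathbb E_{h\sim\pi_i}\|h-g_i\|$ be its *spread*. Our main result controls the transport term.

**Theorem 1.** *Let $\mathcal H$ be a closed convex subset of a separable Hilbert space, and let the priors be cross-fitted. With probability at least $1-\delta$, for every $\rho$ and all positive numbers $w_i\ge W(\rho,\pi_i)+s_i$,*

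$$
\mathrm{Tr}(\rho)\le C\sum_{i=1}^K\frac{n_i}{m}\left[\omega(w_i)+Lw_i\sqrt{\frac{\Lambda(w_i)}{n_i}}\right].
$$

The proof is in Appendices A.1 and A.2. The statistical term can be improved on any Polish space and for any split.

**Proposition 2.** *Assume only that $\pi_i$ does not depend on the data in fold $i$. Each of the following holds with probability at least $1-\delta$.*

*(a) For fixed $\lambda_i>0$, with $\hat V_i(h)=\sum_{j\in I_i}(\ell(h,z_j)-R_\mu(h))^2$ and $V_i(h)=\mathbb E\hat V_i(h)$,*

$$
\mathrm{St}\le\frac1m\sum_{i=1}^K\left[\frac{\ln(1/\delta)}{\lambda_i}+\frac{\lambda_i}2\,\mathbb E_{h\sim\pi_i}\big[\hat V_i(h)+V_i(h)\big]\right].
$$

*(b) If $\ell\ge0$ and $\mathbb E_{h\sim\pi_i,\,z\sim\mu}[\ell(h,z)^2]\le1$ always holds, then $\mathrm{St}\le\frac1m\sum_i\sqrt{2n_i\ln(1/\delta)}$.*

The proof, in Appendix A.3, replaces a union bound over folds by convexity, a device familiar from cross-validation [BKL99]. Adding Theorem 1 to (a) or (b) gives counterparts of Theorems 1 and 2 of [VHSG23]. We spell out the second in Euclidean space.

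**Corollary 3.** *Let $\mathcal H\subset\mathbb R^d$ be convex and compact with diameter $D$. Take cross-fitted priors with equal folds, and a loss as in Proposition 2(b). Put $\bar s=\frac1K\sum_i s_i$ and*

$$
\kappa=CL\sqrt{\frac{d\ln m+K\ln(m/\delta)}{m}}.
$$

*With probability at least $1-\delta$, for every $\rho$,*

$$
\mathbb E_{h\sim\rho}\big[R_\mu(h)-\hat R_{\mathcal S}(h)\big]\le\min\left\{2L\overline W(\rho),\ \kappa\Big(\overline W(\rho)+\bar s+\frac Dm\Big)\right\}+\sqrt{\frac{2K\ln(2/\delta)}{m}}.
$$

A similar rate holds beyond Hilbert spaces. A metric has *negative type* if its square root embeds isometrically in a Hilbert space. Examples include all subsets of $L_p$ for $1\le p\le2$, trees, and the discrete metric.

**Theorem 4.** *Let $\mathcal H$ have negative type and an $\varepsilon$-net of $N\ge2$ points. Let the priors be cross-fitted Dirac masses. With probability at least $1-\delta$, for every $\rho$, and with $w_i=W(\rho,\pi_i)+2\varepsilon$,*

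$$
\mathrm{Tr}(\rho)\le4L\varepsilon+CL\sum_{i=1}^K\frac{n_i}{m}\,w_i\left[\sqrt{\frac{\ln N}{m}}+\sqrt{\frac{\Lambda(w_i)}{n_i}}\right].
$$

These two results are proved in Appendices A.4 and A.5.

**High-level ideas of the proofs.** The modulus $\omega$ compares $\rho$ with a prior on the whole sample. This leaves the overfitting of the prior to its own training data. That quantity could be measured separately. The work lies in bounding it by distances alone.

We compare, on fold $k$, a predictor that has seen this fold with one that has not. We reveal the fold in random order and follow the conditional mean of the first predictor. Forward in time, each revealed point is fresh. Backward in time, it is a uniform draw from at least $m/3$ points, which is why $\omega$ appears. The two readings differ by the length of the path of conditional means, and orthogonality of martingale increments controls that length.

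The predictors are known to be close only on the observed sample. We therefore localise the conditional mean with a coarse random projection, whose dimension depends only on the confidence level.

Combining forward and backward martingales is an idea of Lyons and Zheng [LZ88], used for Markov type in [NPSS06] and scale by scale in [DLP13]. The projection is borrowed from locality-sensitive hashing [AI06].

**Analysis of our bounds.** The spread costs at most a constant factor in three common cases.

- For Dirac priors, $s_i=0$ and the posterior is arbitrary.
- For a Dirac posterior, $s_i\le2W(\rho,\pi_i)$ and the priors are arbitrary.
- For Gaussian priors and posteriors with one fixed covariance, apply the results to their means and to the Gaussian-smoothed loss. This loss is still $L$-Lipschitz, and $W$ equals the distance between the means.

**Comparison with the literature.** Take $L=D=1$, Dirac priors and fixed $\delta$, and ignore logarithms. The last column below gives the total bound when $d=m^{3/4}$, $K=m^{1/4}$ and $\overline W=K^{-1/2}$.

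| Approach | Bound on the gap | Example |
|---|---|---|
| Uniform convergence | $\sqrt{d/m}$ | $m^{-1/8}$ |
| Equation (1) | $\overline W+\sqrt{K/m}$ | $m^{-1/8}$ |
| Fold by fold, with the best possible coefficient | $\overline W\sqrt{dK/m}+\sqrt{K/m}$ | $m^{-1/8}$ |
| Corollary 3 | $\overline W\sqrt{(d+K)/m}+\sqrt{K/m}$ | $m^{-1/4}$ |

Stability bounds [BE02, FV19] also exploit the proximity of predictors learnt on overlapping samples. They assume this proximity on unobserved samples too, whereas we use only the observed distances. Cory-Wright and Gómez [CG25] use an empirical stability term to correct the cross-validation error. Our bounds concern the training error, and hold for all posteriors at once.

**Consequence for learning algorithms.** For Dirac priors, Corollary 3 leads to the objective $\mathbb E_{h\sim\rho}\hat R_{\mathcal S}(h)+\kappa\overline W(\rho)$. The experiments of [VHSG23] weight this regulariser by $1/\sqrt m$ or $1/m$, neither of which follows from (1). For fixed $d$ and $K$, the corollary supplies the first scaling up to logarithms.

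### 3.2 Lower bounds

**Theorem 5.** *Let $K\ge3$ and $m=Kn$, with a uniformly random split into equal folds. In each case below there are a data distribution, a loss as in Proposition 2(b), and Dirac priors with the stated property.*

*(i) (Dimension term.) Let $d\le m$ and $w>0$. The space is the Euclidean ball of radius $w$ in $\mathbb R^d$, $L=1$, and the priors are data-free. With probability at least $1/16$, some $\rho$ satisfies*

$$\overline W(\rho)\le w,\qquad \Delta(\rho)\ge\frac w{24}\sqrt{d/m}.$$

*(ii) (Statistical term.) Let $1\le\tau\le n/4$. The space is $[0,1]$, $L$ is finite, and the priors are cross-fitted. With probability at least $e^{-8\tau}/40$, some $\rho$ satisfies*

$$\overline W(\rho)=0,\qquad \Delta(\rho)\ge\frac\tau4\sqrt{\frac{K}{m(\tau+\ln 2K)}}.$$

*(iii) (Priors that see the split.) Let $d\le n$. The space is the Euclidean unit ball of $\mathbb R^d$, $L=1$, and $\pi_i$ does not depend on the data in fold $i$. With probability at least $1/32$, some $\rho$ satisfies*

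$$\overline W(\rho)\le\frac1K,\qquad \Delta(\rho)\ge\frac1{24K}\sqrt{dK/m}.$$

*(iv) (Supremum norm.) Let $d\ln(2d)\le n$. The space is $([-1,1]^d,\|\cdot\|_\infty)$, $L=1$, and the priors are cross-fitted. With probability at least $1/32$, some $\rho$ satisfies*

$$\overline W(\rho)\le128\sqrt{\ln(2d)/K},\qquad \Delta(\rho)\ge\frac1{16}\sqrt{d/m}.$$

The proof is in Appendix A.6.

**Sharpness.** For $K\le d$ and fixed small $\delta$, parts (i) and (ii) show that neither leading term of Corollary 3 can be reduced by more than logarithms. For $d=K^3$ and $m=K^5$, the gaps in (iii) and (iv) exceed the bound of Corollary 3 by a factor of order at least $\sqrt K/\ln K$. Assumptions on both the priors and the geometry are therefore necessary.

**Role of $K$.** For the choice $K=\sqrt m$ discussed in [VHSG23], our coefficient vanishes as soon as $d\ln m=o(m)$. The fold-by-fold coefficient requires $d=o(\sqrt m)$. The statistical term does grow with $K$, and taking $\tau\ge\ln 2K$ in (ii) shows that its order $\sqrt{K\ln(1/\delta)/m}$ is exact in that range. Related limits on the mean squared error of cross-validation appear in [NUW25].

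## 4 Conclusion and Perspectives

With cross-fitted priors, the dimension and the number of folds enter the Wasserstein coefficient through their sum. Our results concern rates: the constant given by the proof is large, and we make no numerical claim. We leave open whether the spread can be removed from Corollary 3 when the priors and the posterior are all diffuse.

## Appendix A: Proofs

We use two standard facts [BLM13].

- **Hoeffding–Azuma and McDiarmid.** Consider a martingale whose increments have conditional ranges of length $c_t$, or a function of independent variables with bounded differences $c_t$. It exceeds its mean by more than $(\tau\sum_tc_t^2/2)^{1/2}$ with probability at most $e^{-\tau}$.
- **Chi-square tails.** Let $2\tau\chi$ be chi-square with $2\tau$ degrees of freedom. Then $\mathbb P(\chi\ge\theta)$ for $\theta\ge1$, and $\mathbb P(\chi\le\theta)$ for $0<\theta\le1$, are at most $(\theta e^{1-\theta})^\tau$.

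### A.1 Comparing two priors on one fold

Set $r=52$. Let $\mathcal X$ be a countable subset of a Hilbert space, let $\mathcal C$ be its closed convex hull, and let $B_x=\{u\in\mathcal C:\|u-x\|\le r\}$. Let $f:\mathcal C\times\mathcal Z\to\mathbb R$ be measurable, with $\mathbb E_{z\sim\mu}f(u,z)=0$ for all $u$. Assume that every $f(\cdot,z)$ is 1-Lipschitz on each $B_x$, $x\in\mathcal X$. Put

$$
f_T(u)=\frac1{|T|}\sum_{j\in T}f(u,z_j),\qquad \Omega_T=\sup_{x\in\mathcal X,\ u\in B_x}\big[f_T(x)-f_T(u)\big]\ge0.
$$

**Lemma 6.** *Draw the split as in Section 2 and fix $i\ne k$. Let $X$ and $Y$ be $\mathcal X$-valued measurable functions of $(I_i,(z_j)_{j\notin I_i})$ and $(I_k,(z_j)_{j\notin I_k})$ respectively. For every integer $\tau\ge1$, with probability at least $1-7e^{-\tau}$,*

$$
\|X-Y\|\le1\quad\Longrightarrow\quad f_{I_k}(X)-f_{I_k}(Y)\le3\,\mathbb E\Omega_{[m]}+15r\sqrt{\tau/n_k}.
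$$

*Proof.* We condition on $I_i$ throughout, and write $U=[m]\setminus I_i$ and $n=n_k$.

**Step 1: Build a path adapted to two filtrations.** List $I_k$ in uniformly random order as $j_1,\dots,j_n$. For $0\le t\le n$, put $T_t=U\setminus\{j_{t+1},\dots,j_n\}$. Then $|T_t|\ge m/3$.

Let $(\Pi x)_{x\in\mathcal X}$ be a centred Gaussian process in $\mathbb R^{2\tau}$, independent of everything else, whose coordinates are independent with covariance $\langle x,y\rangle/(2\tau)$. Thus $\|\Pi x-\Pi y\|^2$ has the law of $\|x-y\|^2\chi$. Define

$$
\mathcal F_t=\sigma\big(\Pi,\ j_1,\dots,j_n,\ (z_j)_{j\notin I_k},\ z_{j_1},\dots,z_{j_t}\big),\qquad
\mathcal G_t=\sigma\big(\Pi,\ \mathcal S,\ j_{t+1},\dots,j_n\big).
$$

The variable $Y$ is $\mathcal F_0$-measurable, and $z_{j_t}$ has law $\mu$ given $\mathcal F_{t-1}$. The variable $X$ is $\mathcal G_n$-measurable, and $j_t$ is uniform on $T_t$ given $\mathcal G_t$.

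Let $\nu_t$ be the law of $X$ when $(z_j)_{j\in T_t}$ is kept and its other arguments are redrawn from $\mu$. This is the conditional law of $X$ given $\mathcal F_t$. It depends only on the set $T_t$ and on $(z_j)_{j\in T_t}$, so it is also $\mathcal G_t$-measurable. Here we use that $X$ ignores the other folds' boundaries.

Fix a maximal 1-separated set $\Gamma\subset\mathbb R^{2\tau}$. For $c\in\Gamma$, let $M_t^c\in\mathcal C$ be the mean of $\nu_t$ conditioned on $\{x:\|\Pi x-c\|\le5\}$. If this mean is undefined, use a fixed point of $\mathcal X$. Then $M_t^c$ is measurable for both $\mathcal F_t$ and $\mathcal G_t$.

Let $c^*$ be the first point of $\Gamma$, in a fixed enumeration, within distance 1 of $\Pi X$. The path $M_t=M_t^{c^*}$ is $\mathcal G_t$-measurable. Finally, put

$$
E_c=\{\|\Pi X-c\|\le5\},\qquad \Gamma_Y=\{c\in\Gamma:\|c-\Pi Y\|\le3\}.
$$

The set $\Gamma_Y$ is $\mathcal F_0$-measurable. Comparing volumes gives $|\Gamma_Y|\le7^{2\tau}\le e^{4\tau}$.

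**Step 2: Keep the path near $X$ and $Y$.** Define

$$
A=\{\|\Pi X-\Pi Y\|\le2\},\qquad F=\|X-Y\|^2\,\mathbf 1\{\|X-Y\|>36,\ \|\Pi X-\Pi Y\|\le8\}.
$$

Since $\Pi$ is independent of $(X,Y)$, the chi-square bounds give

$$
\mathbb P(\|X-Y\|\le1,\ A^c)\le(4e^{-3})^\tau\le e^{-\tau},\qquad
\mathbb EF\le\sup_{v\ge36}v^2\Big(\frac{64e}{v^2}\Big)^\tau\le36^2e^{-2\tau}.
$$

Doob's maximal inequality then gives

$$
\mathbb P\Big(\max_t\mathbb E[F\mid\mathcal F_t]>36^2e^{-\tau}\Big)\le e^{-\tau}.
$$

Stopping when $\mathbb P(A\mid\mathcal F_t)$ first falls below $e^{-\tau}$ gives

$$
\mathbb P\Big(A,\ \min_t\mathbb P(A\mid\mathcal F_t)<e^{-\tau}\Big)\le e^{-\tau}.
$$

Discard these three events and suppose that $\|X-Y\|\le1$. Then $A$ holds, so $c^*\in\Gamma_Y$. On $\{c\in\Gamma_Y\}$ we have $A\subseteq E_c\subseteq\{\|\Pi X-\Pi Y\|\le8\}$. Hence, for $c\in\Gamma_Y$ and all $t$,

$$
v_t^c:=\frac{\mathbb E[\|X-Y\|^2\mathbf 1_{E_c}\mid\mathcal F_t]}{\mathbb P(E_c\mid\mathcal F_t)}
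\le36^2+\frac{\mathbb E[F\mid\mathcal F_t]}{\mathbb P(A\mid\mathcal F_t)}\le2\cdot36^2\le51^2.
$$

Jensen's inequality gives $\|M_t-Y\|\le51$. We have shown that

$$
c^*\in\Gamma_Y,\qquad \max_tv_t^{c^*}\le r^2,\qquad M_t\in B_X\cap B_Y\ \text{ for all }t.
\tag{3}
$$

**Step 3: Bound the length of the path.** Fix $c$ such that $E_c\cap\{c\in\Gamma_Y\}$ has positive probability, and let $\mathbb P_c$ be the probability conditioned on this event. Under $\mathbb P_c$, the vector $X-Y$ is square integrable, because $\|X-Y\|^2\le36^2+F$. Moreover,

$$
M_t^c-Y=\mathbb E_c[X-Y\mid\mathcal F_t],\qquad v_t^c=\mathbb E_c[\|X-Y\|^2\mid\mathcal F_t].
$$

Write $Q(a,b)=\sum_{a<t\le b}\|M_t^c-M_{t-1}^c\|^2$. By orthogonality of martingale increments, $\mathbb E_c[Q(\sigma,n)\mid\mathcal F_\sigma]\le v_\sigma^c$ for every stopping time $\sigma\le n$.

Let $\sigma_0=0$, and let $\sigma_{a+1}$ be the first $t\le n$ with $Q(\sigma_a,t)>3r^2$, or $\infty$ if there is none. On $\{\sigma_a<\infty,\ v^c_{\sigma_a}\le r^2\}$, Markov's inequality gives $\mathbb P_c(\sigma_{a+1}<\infty\mid\mathcal F_{\sigma_a})\le1/3$. By induction,

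$$
\mathbb P_c\big(\sigma_{5\tau}<\infty,\ \max_tv_t^c\le r^2\big)\le3^{-5\tau}.
$$

When $\max_tv_t^c\le r^2$, each squared increment is at most $4r^2$. Each block between consecutive stopping times then contributes at most $7r^2$. If also $\sigma_{5\tau}=\infty$, it follows that $Q(0,n)\le35r^2\tau$.

Summed over $c$, the exceptional events have probability at most $3^{-5\tau}\sum_c\mathbb P(c\in\Gamma_Y)\le e^{-\tau}$. Outside them, (3) and the Cauchy–Schwarz inequality imply

$$
\sum_{t=1}^n\|M_t-M_{t-1}\|\le6r\sqrt{n\tau}.
\tag{4}
$$

**Step 4: Use the forward martingale.** For fixed $c$, the variables

$$
\big[f(M_{t-1}^c,z_{j_t})-f(Y,z_{j_t})\big]\mathbf 1\{M_{t-1}^c\in B_Y\}
$$

are $(\mathcal F_t)$-martingale differences with values in $[-r,r]$. Given $\mathcal F_0$, their sum exceeds $r\sqrt{10n\tau}$ with probability at most $e^{-5\tau}$. Take a union bound over $\Gamma_Y$. Outside an event of probability $e^{-\tau}$, (3) implies

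$$
\sum_{t=1}^n\big[f(M_{t-1},z_{j_t})-f(Y,z_{j_t})\big]\le4r\sqrt{n\tau}.
\tag{5}
$$

**Step 5: Use the backward martingale.** Put

$$
\xi_t=\big[f(X,z_{j_t})-f(M_t,z_{j_t})\big]\mathbf 1\{M_t\in B_X\}\in[-r,r].
$$

This variable is $\mathcal G_{t-1}$-measurable. By Step 1,

$$
\mathbb E[\xi_t\mid\mathcal G_t]=\big[f_{T_t}(X)-f_{T_t}(M_t)\big]\mathbf 1\{M_t\in B_X\}\le\Omega_{T_t}.
$$

Apply the Hoeffding–Azuma inequality from $t=n$ down to $t=1$. With probability at least $1-e^{-\tau}$,

$$
\sum_t\xi_t\le\sum_t\Omega_{T_t}+r\sqrt{2n\tau}.
$$

For a fixed set $T$, Jensen's inequality gives $|T|\,\mathbb E\Omega_T\le m\,\mathbb E\Omega_{[m]}$, because the omitted summands are independent and centred. So, given the indices, $\frac1n\sum_t\Omega_{T_t}$ has mean at most $3\mathbb E\Omega_{[m]}$. Changing one data point changes it by at most $6r/m$. By McDiarmid's inequality, with probability at least $1-e^{-\tau}$, it exceeds its mean by at most $r\sqrt{18\tau/m}\le3r\sqrt{\tau/n}$.

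Outside these two exceptional events, (3) implies

$$
\sum_{t=1}^n\big[f(X,z_{j_t})-f(M_t,z_{j_t})\big]\le3n\,\mathbb E\Omega_{[m]}+5r\sqrt{n\tau}.
\tag{6}
$$

**Step 6: Combine the estimates.** By (3), $f(M_t,z_{j_t})-f(M_{t-1},z_{j_t})\le\|M_t-M_{t-1}\|$. Adding (4), (5) and (6) and dividing by $n$ gives the claim. We discarded seven events, each of probability at most $e^{-\tau}$. ∎

### A.2 Proof of Theorem 1

**Step 1: Use convexity.** Cutting a segment of $\mathcal H$ into pieces of length at most $w$ shows that

$$
\Delta(h)-\Delta(h')\le\Big(1+\frac{\|h-h'\|}{w}\Big)\omega_{\mathcal S}(w),\qquad \omega(aw)\le a\,\omega(w)\quad(a\in\mathbb N).
\tag{7}
$$

**Step 2: Work at one scale.** Fix $w>0$ and an integer $\tau\ge1$. Consider the following statements.

(a) $\omega_{\mathcal S}(w)\le\omega(w)+Lw\sqrt{2\tau/m}$.

(b) For all $k$ with $s_k\le w$, we have $\Delta_{I_k}(g_k)-\Delta_{I_k}(\pi_k)\le Lw\sqrt{2\tau/n_k}$.

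(c) For all $i,k$ with $\|g_i-g_k\|\le2w$, we have $\Delta_{I_k}(g_i)-\Delta_{I_k}(g_k)\le C\big[\omega(w)+Lw\sqrt{\tau/n_k}\big]$.

Statement (a) fails with probability at most $e^{-\tau}$, by McDiarmid's inequality with differences $2Lw/m$.

For (b), note that $|\ell(g_k,z)-\mathbb E_{h\sim\pi_k}\ell(h,z)|\le Ls_k$. Apply Hoeffding's inequality given the split and the data outside fold $k$. The total failure probability is at most $Ke^{-\tau}$.

For (c), the case $i=k$ is trivial. Otherwise, fix a dense sequence in $\mathcal H$, and let $g_i'$ be its first term within $w/m$ of $g_i$. If $\|g_i-g_k\|\le2w$, then $\|g_i'-g_k'\|\le3w$. Apply Lemma 6 with $\mathcal X$ equal to this sequence divided by $3w$, and with

$$
X=\frac{g_i'}{3w},\qquad Y=\frac{g_k'}{3w},\qquad f(u,z)=\frac{R_\mu(3wu)-\ell(3wu,z)}{6Lw}.
$$

By (7), $6Lw\,\mathbb E\Omega_{[m]}\le\omega(3rw)\le3r\,\omega(w)$. The lemma therefore gives

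$$
\Delta_{I_k}(g_i)-\Delta_{I_k}(g_k)\le9r\,\omega(w)+90rLw\sqrt{\tau/n_k}+4Lw/m,
$$

which has the required form. Altogether, (a)–(c) fail with probability at most $(1+K+7K(K-1))e^{-\tau}\le7K^2e^{-\tau}$.

**Step 3: Cover all scales and all posteriors.** For each $l\in\mathbb Z$, apply Step 2 with

$$
w=2^lD,\qquad \tau_l=\big\lceil\ln\big(10K^2(|l|+2)^2/\delta\big)\big\rceil.
$$

Since $\sum_l(|l|+2)^{-2}<1.05$, all the statements hold together with probability at least $1-3\delta/4$.

On this event, take $\rho$ and $(w_k)$ as in the theorem, and let $i$ minimise $w_i$. Since $\Delta=\sum_k\frac{n_k}m\Delta_{I_k}$,

$$
\mathrm{Tr}(\rho)=\sum_k\frac{n_k}m\Big\{\big[\Delta(\rho)-\Delta(g_i)\big]+\big[\Delta_{I_k}(g_i)-\Delta_{I_k}(g_k)\big]+\big[\Delta_{I_k}(g_k)-\Delta_{I_k}(\pi_k)\big]\Big\}.
\tag{8}
$$

For the $k$-th summand, choose $l$ such that $w=2^lD\in[w_k,2w_k)$. The triangle inequality gives $\mathbb E_{h\sim\rho}\|h-g_k\|\le w_k$, and likewise for $i$. Hence

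$$
\mathbb E_{h\sim\rho}\|h-g_i\|\le w,\qquad\|g_i-g_k\|\le2w,\qquad s_k\le w.
$$

By (7), the first bracket in (8) is at most $2\omega_{\mathcal S}(w)$, which (a) controls. The second bracket is controlled by (c), and the third by (b). Finally, $\omega(w)\le2\omega(w_k)$ and $\tau_l\le C\Lambda(w_k)$. ∎

### A.3 Proof of Proposition 2

As in [VHSG23], we start from an exponential moment on each fold. We use $e^{x-x^2/2}\le1+x+x^2/2$ for real $x$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For fixed $h$, these inequalities and independence give

$$
\mathbb E\exp\Big(\lambda_in_i\Delta_{I_i}(h)-\tfrac{\lambda_i^2}2v_i(h)\Big)\le1.
$$

Here $v_i=\hat V_i+V_i$ in case (a), and $v_i(h)=n_i\mathbb E_z\ell(h,z)^2$ in case (b).

Put $Y_i=\lambda_in_i\Delta_{I_i}(\pi_i)-\frac{\lambda_i^2}2\mathbb E_{\pi_i}v_i$. Conditioning on the other folds and applying Jensen's inequality gives $\mathbb Ee^{Y_i}\le1$. With $a=\sum_i1/\lambda_i$, convexity of the exponential yields

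$$
\mathbb E\exp\Big(\sum_i\frac{Y_i}{a\lambda_i}\Big)\le1.
$$

By Markov's inequality, $\sum_iY_i/\lambda_i\le a\ln(1/\delta)$ with probability at least $1-\delta$. This is (a). For (b), use $\mathbb E_{\pi_i}v_i\le n_i$ and take $\lambda_i=\sqrt{2\ln(1/\delta)/n_i}$. ∎

### A.4 Proof of Corollary 3

For $\varepsilon=D/m^2$, the set $\mathcal H$ has an $\varepsilon$-net of size $N\le(3m^2)^d$. Hoeffding's lemma and the maximal inequality over pairs of net points give

$$
\omega(w)\le4L\varepsilon+2L(w+2\varepsilon)\sqrt{\ln N/m}.
$$

For $w\ge D/m$, this is at most $CLw\sqrt{d\ln m/m}$.

Take $w_i=W(\rho,\pi_i)+s_i+D/m\in[D/m,3D]$, so that $\Lambda(w_i)\le C\ln(m/\delta)$. Apply Theorem 1 and Proposition 2(b), each with failure probability $\delta/2$. Conclude with (2) and $\mathrm{Tr}(\rho)\le2L\overline W(\rho)$. ∎

### A.5 Proof of Theorem 4

**Step 1: Reduce to the net.** Push $\rho$ and the priors to their nearest net points. This changes $\mathrm{Tr}(\rho)$ by at most $4L\varepsilon$, and the new distances are at most $w_i$. We may thus assume that $|\mathcal H|=N$ and $\pi_i=\delta_{g_i}$. The third bracket in (8) vanishes.

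By Hoeffding's inequality and a union bound over pairs, as in [AEMM22], $\Delta$ is $L\sqrt{2\ln(4N^2/\delta)/m}$-Lipschitz with probability at least $1-\delta/4$. This controls the first bracket in (8). It remains to prove statement (c) of Appendix A.2 with $Lw\sqrt{\ln N/m}$ in place of $\omega(w)$.

**Step 2: Extend the loss.** By the Johnson–Lindenstrauss lemma [BLM13], $N$ points of a Hilbert space embed with distortion at most 2 in $\mathbb R^p$, where $p\le C\ln N$. Negative type therefore provides a map $\varphi:\mathcal H\to\mathbb R^p$ with

$$
\frac{\mathrm{dist}(h,h')}{8w}\le\|\varphi(h)-\varphi(h')\|^2\le\frac{\mathrm{dist}(h,h')}{2w}.
$$

Identify $\mathcal H$ with $\mathcal X=\varphi(\mathcal H)$ and put $b=8Lw$. Then $|\ell(x,z)-\ell(y,z)|\le b\|x-y\|^2$ on $\mathcal X$. Consequently,

$$
\tilde\ell(u,z)=\min_{x\in\mathcal X}\big\{\ell(x,z)+2b\|x-u\|^2\big\}
$$

agrees with $\ell$ on $\mathcal X$.

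Let $y\in\mathcal X$ and $u,u'\in B_y$. Let $x$ attain the minimum at $u$, and put $s=\|x-u\|$. Comparing $x$ with $y$ gives $2s^2-(s+r)^2\le2r^2$. Hence $s\le3r$ and $\|x-u'\|\le5r$, so that

$$
\tilde\ell(u',z)-\tilde\ell(u,z)\le2b\big(\|x-u'\|^2-\|x-u\|^2\big)\le16br\|u-u'\|.
$$

**Step 3: Apply the lemma.** The function $f(u,z)=[\mathbb E_{z'}\tilde\ell(u,z')-\tilde\ell(u,z)]/(32br)$ satisfies the assumptions of Lemma 6. The functions $f(x,\cdot)-f(u,\cdot)$, for $x\in\mathcal X$ and $u\in B_x$, are centred and bounded by $r$. Their covering number in supremum norm at radius $\eta\le r$ is at most $N(3r/\eta)^p$. Dudley's entropy bound [BLM13] gives

$$
\mathbb E\Omega_{[m]}\le\frac C{\sqrt m}\int_0^r\sqrt{\ln N+p\ln(3r/\eta)}\,d\eta\le C\sqrt{\frac{\ln N}m}.
$$

If $\mathrm{dist}(g_i,g_k)\le2w$, then $\|\varphi(g_i)-\varphi(g_k)\|\le1$. Lemma 6 now gives the required form of (c), and Step 3 of Appendix A.2 completes the proof. ∎

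### A.6 Proof of Theorem 5

For (i), (iii) and (iv), let $z_j=(a_j,y_j)$ be uniform on $[d]\times\{\pm1\}$. Put $v(T)=\sum_{j\in T}y_je_{a_j}\in\mathbb R^d$, where $(e_a)$ is the standard basis.

Suppose that $u=|T|/d\ge1$. Each coordinate of $v(T)$ has second moment $u$ and fourth moment at most $4u^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt u/2$. Since $\mathbb E\|v(T)\|_1^2\le d|T|$, the Paley–Zygmund inequality gives

$$
\mathbb P\Big(\|v(T)\|_1\ge\tfrac14\sqrt{d|T|}\Big)\ge\tfrac1{16}.
\tag{9}
$$

**Part (i).** By comparing volumes, a maximal $w/3$-separated subset of the ball containing 0 has at least $3^d\ge2^d+1$ points. Label $2^d$ of its non-zero points as $x_\sigma$, $\sigma\in\{\pm1\}^d$. Set

$$
\ell(0,\cdot)=0,\qquad \ell(x_\sigma,(a,y))=\tfrac w6(1-y\sigma_a).
$$

This loss is 1-Lipschitz on these points. The formula $\min_x\{\ell(x,z)+\|h-x\|\}$ extends it to a non-negative 1-Lipschitz loss on the ball. We have $\Delta(x_\sigma)=\frac w{6m}\langle\sigma,v([m])\rangle$. Take $\pi_i=\delta_0$ and $\rho=\delta_{x_\sigma}$ with $\sigma=\operatorname{sign}v([m])$, and apply (9).

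**Part (iii).** Use the same loss with $w=1$, but take $\sigma=\operatorname{sign}v(I_1)$. Let $\pi_1=\delta_0$, and let $\rho$ and all other priors equal $\delta_{x_\sigma}$. Then $\overline W(\rho)\le1/K$ and

$$
\Delta(\rho)=\frac1{6m}\Big(\|v(I_1)\|_1+\langle\sigma,v(I_1^c)\rangle\Big).
$$

Given the first fold, the last inner product is symmetric, so it is non-negative with probability at least $1/2$. Conclude with (9).

**Part (iv).** Let $\ell(h,(a,y))=(1-yh_a)/2$ and $u=m/d$. Let $h(T)$ be $2v(T)/\sqrt u$, clipped coordinatewise to $[-1,1]$. Take $\pi_i=\delta_{h(I_i^c)}$ and $\rho=\delta_{h([m])}$.

We have $\min\{|x|,2x^2/\sqrt u\}\ge|x|-\sqrt u/8$ for all real $x$. So (9) gives, with probability at least $1/16$,

$$
\Delta(\rho)\ge\frac1{2m}\Big(\|v([m])\|_1-\frac{\sqrt{dm}}8\Big)\ge\frac1{16}\sqrt{\frac dm}.
$$

For $|\theta|\le1$, each coordinate satisfies $\mathbb Ee^{\theta v_a(I_i)}\le e^{n\theta^2/d}$. Taking $\theta=\sqrt{d\ln(2d)/n}$ yields $\mathbb E\|v(I_i)\|_\infty\le2\sqrt{n\ln(2d)/d}$. Clipping is 1-Lipschitz, so $\mathbb E\overline W(\rho)\le4\sqrt{\ln(2d)/K}$. By Markov's inequality, the stated bound on $\overline W(\rho)$ fails with probability at most $1/32$.

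**Part (ii).** We make the priors agree by correlated sampling [KT02]. Let $N=2^m$, let $h_1,\dots,h_N$ be equally spaced from 0 to 1, and let $z$ be uniform on $\{\pm1\}^N$. Put $\ell(h_a,z)=(1-z(a))/2$ and interpolate linearly. Set

$$
\epsilon=\frac{\tau}{\sqrt{n(\tau+\ln2K)}}\le\frac12,\qquad q_T(a)=\prod_{j\in T}\big(1+\epsilon z_j(a)\big)\le N.
$$

Draw independent seeds $V_a$, uniform on $[0,N]$. Say that prior $i$ *accepts* $a$ if $V_a\le q_{I_i^c}(a)$. Let $\pi_i$ be the Dirac mass at the first $h_a$ it accepts, or at $h_1$ if there is none. These priors are cross-fitted.

Given the split, the trials $a=1,\dots,N$ are *i.i.d.*, and each is accepted by some prior with probability at least $1/N$. So at least one trial is accepted with probability at least $1-1/e$.

For one trial, let $G=\{\frac1m\sum_jz_j(a)\ge\epsilon/2\}$ and $\beta=\max_i|\ln q_{I_i}|$. Let $\tilde{\mathbb P}$ have density $q_{[m]}$, so that under $\tilde{\mathbb P}$ the signs are independent with mean $\epsilon$. Given that some trial is accepted, the first such trial satisfies $G$ and is accepted by every prior with probability

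$$
\frac{\mathbb E[\mathbf 1_G\min_iq_{I_i^c}]}{\mathbb E[\max_iq_{I_i^c}]}
\ge\frac{\tilde{\mathbb E}[\mathbf 1_Ge^{-\beta}]}{\tilde{\mathbb E}e^\beta}
\ge\frac{\tilde{\mathbb P}(G)^2}{(\tilde{\mathbb E}e^\beta)^2}.
$$

The last step is the Cauchy–Schwarz inequality. Since $m\epsilon^2\ge K/(1+\ln2K)\ge1$, Cantelli's inequality gives $\tilde{\mathbb P}(G)\ge1/5$.

Under $\tilde{\mathbb P}$, each summand of $\ln q_{I_i}$ has mean in $[0,\epsilon^2]$ and range of length at most $3\epsilon$. Put $t=(\tau+\ln2K)/\tau\ge1$. Jensen's inequality and Hoeffding's lemma give

$$
\ln\tilde{\mathbb E}e^\beta\le\frac1t\ln\tilde{\mathbb E}e^{t\beta}\le\frac{\ln2K}t+n\epsilon^2+\frac98tn\epsilon^2\le4\tau.
$$

Thus, with probability at least $(1-1/e)e^{-8\tau}/25\ge e^{-8\tau}/40$, all the priors equal one Dirac mass whose gap is at least $\epsilon/4$. Take $\rho$ to be this mass. ∎
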